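\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Finite-size corrections to all orders in the classification\\ of a high-dimensional noisy Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ridge-regularized linear classifiers trained on $n$ samples from a mixture of two Gaussians in dimension $d$. Their overlap with the centroid, their norm and their bias are known to converge to the solution of a fixed-point system when $n,d\to\infty$ with $\alpha=n/d$ fixed. We obtain the exact joint law of these quantities at every finite $n$ and $d$, and we expand it to all orders in $1/d$. The mean test error, training error and training loss then have complete expansions in $1/d$, of which the known formulas are the first terms. The loss is convex and bounded below, with no smoothness or growth condition, so the square, logistic, exponential and hinge losses are all covered. As an application, we compute the finite-size cost of fitting the bias for clusters of equal size.
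\end{abstract}

\maketitle

\section{Introduction}

Learning problems in which the number of samples $n$ is proportional to the dimension $d$ can often be solved in the limit $d\to\infty$, and the solutions agree closely with simulations of moderate size. Much less is known about the difference between a finite system and its limit. We determine this difference for a basic model of classification. The data are
\begin{equation}
{\bf x}_i=\frac{{\bf v}^*}{\sqrt d}\,y_i+\sqrt\Delta\,{\bf z}_i,\qquad i=1,\dots,n,
\end{equation}
where ${\bf v}^*$ and the ${\bf z}_i$ are standard Gaussian vectors in $\R^d$, the label $y_i$ is $+1$ with probability $\rho\in(0,1)$ and $-1$ otherwise, and all these variables are independent. The classifier minimizes
\begin{equation}\label{eq:loss}
{\cal L}({\bf w},b)=\sum_{i=1}^n\ell(v_i)+\frac\lambda2\|{\bf w}\|^2,\qquad v_i=y_i\Big(\frac{{\bf x}_i^\top{\bf w}}{\sqrt d}+b\Big).
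\end{equation}
Throughout, $\lambda,\Delta>0$, the loss $\ell:\R\to[0,\infty)$ is convex, and $0$ is not a minimizer of $\ell$. The last condition only removes a case in which ${\bf w}=0$ for every data set. With $m={\bf v}^{*\top}{\bf w}/d$, $q=\|{\bf w}\|^2/d$ and $Q$ the Gaussian tail function, the test error is, in every dimension,
\begin{equation}\label{eq:gen}
\varepsilon_{\rm gen}(m,q,b)=\rho\,Q\Big(\frac{m+b}{\sqrt{\Delta q}}\Big)+(1-\rho)\,Q\Big(\frac{m-b}{\sqrt{\Delta q}}\Big).
\end{equation}

\paragraph*{\textbf{Contributions and related works ---}}
Mignacco, Krzakala, Lu and Zdeborov\'a \cite[Theorem~1]{MKLZ} showed that $(m,q,b)$ converges to the solution of a fixed-point system, following work on unregularized losses \cite{MaiLiao,Deng}. Limits of this kind have since been obtained for many clusters with general covariances \cite{Loureiro} and at positive temperature \cite{Camilli}. In related models they are known for non-Gaussian data \cite{MS} and for some non-convex losses \cite{Vilucchio}. Beyond the limit, there are concentration bounds \cite{Miolane,HanShen} and central limit theorems for linear functionals of the estimator \cite{SurCandes,Louart}. The recent theorem of Louart \cite{Louart} allows non-Gaussian data, but requires a smooth, strongly convex loss and centers the statistic at its unknown mean. Higher-order expansions are classical for linear discriminant analysis, where the estimator is explicit \cite{Fujikoshi}. For a non-quadratic loss in the proportional regime, we know of no earlier result that identifies even the $1/d$ term of the test error.

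Our first contribution is an exact formula for the law of $(m,q,b)$ at every $n$ and $d$. It involves no random matrix and no high-dimensional optimization, only $n$ independent copies of a scalar problem and one Poisson variable.

Our second and main contribution is the expansion of this law to all orders in $1/d$, with a remainder that is exponentially small in total variation. Theorem~1 of \cite{MKLZ} locates the peak of the law. The expansion also gives the Gaussian fluctuations around the peak, all their Edgeworth corrections, and all finite-size corrections to the mean test and training errors.

The method combines two earlier lines of work. The Kac--Rice formula was applied to empirical risks by Maillard, Ben Arous and Biroli \cite{MBB} and by Asgari, Montanari and Saeed \cite{AMS}, who evaluate it on the exponential scale for smooth losses. These are the closest works technically, and like \cite{AMS} we treat the margins as additional unknowns. In fixed dimension, density formulas and saddlepoint expansions for M-estimators are due to Field \cite{Field} and Skovgaard \cite{Skovgaard}, building on Daniels \cite{Daniels}. We evaluate the expected Kac--Rice determinant exactly, also for non-smooth losses. This reduces the high-dimensional problem to a five-dimensional sum of independent variables, to which the saddlepoint method can be adapted.

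\section{Main theoretical results}

\subsection{Order parameters and the scalar model}

When both labels occur, \eqref{eq:loss} has a minimizer and ${\bf w}$ is unique. If several biases are optimal we take the largest. When only one label occurs we set $({\bf w},b)=0$. We write $m_d,q_d,b_d$ for the resulting order parameters, and $s_d=\|{\bf v}^*\|/\sqrt d$. We always use the abbreviations
\[
\mu=m/s,\qquad r=\sqrt{q-\mu^2}.
\]
The optimality conditions provide dual variables $u_i\in-\partial\ell(v_i)$ with $\lambda{\bf w}=d^{-1/2}\sum_iu_iy_i{\bf x}_i$ and $\sum_iy_iu_i=0$. They are almost surely unique when ${\bf w}\ne0$ (Appendix~\ref{app:exact}). If $r_d>0$, we set
\[
\gamma_d=\frac{r_d\sqrt{\Delta d}}{\|u\|},\qquad
\tau_d=(m_d,q_d,b_d,\gamma_d,s_d)\in{\cal T}:=\{(m,q,b,\gamma,s):\ \gamma>0,\ s>0,\ q>\mu^2\}.
\]
If $r_d=0$, we let $\tau_d$ be an isolated point $\dagger$ outside ${\cal T}$.

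To each $\tau\in{\cal T}$ we attach a \emph{scalar model}, with expectation $\E_\tau$. Draw independently a label $y$, $a\sim{\cal N}(s,\Delta)$ and $g\sim{\cal N}(0,1)$, and put
\begin{equation}
h=\mu a+by+\sqrt\Delta\,rg,\qquad v=\arg\min_\omega\Big\{\frac{(\omega-h)^2}{2\gamma}+\ell(\omega)\Big\},\qquad u=\frac{v-h}\gamma .
\end{equation}
Given $y$, we have $h\sim{\cal N}(m+yb,\Delta q)$. Finally, draw a mark $B\in\{0,1\}$ that equals $1$ with conditional probability $1-\partial_hv$. After elimination of the conjugate variables, the fixed-point system of \cite{MKLZ} reads
\begin{equation}\label{eq:FP}
m=\frac{\alpha\gamma}\Delta\E_\tau[u],\qquad q=m^2+\frac{\alpha\gamma^2}\Delta\E_\tau[u^2],\qquad
\alpha\E_\tau[B]+\frac{\lambda\gamma}\Delta=1,\qquad \E_\tau[yu]=0,
\end{equation}
with $s=1$. By a solution we mean one with $q,\gamma>0$. It then satisfies $q>m^2$.

\subsection{Exact law at finite size}

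Define the vectors in $\R^5$
\begin{equation}
Y=\big(au,\ (v-by)u,\ u^2,\ yu,\ B\big),\qquad \psi(\tau)=\big(\lambda\mu,\ \lambda q,\ \Delta r^2/\gamma^2,\ 0,\ 1\big).
\end{equation}
Take $n$ independent copies of the scalar model and an independent Poisson variable $\Pi$ of mean $\kappa=\lambda\gamma d/\Delta$. Let $T=\sum_iY_i+(0,0,0,0,\Pi)$. A subscript such as $1{:}4$ selects a range of coordinates.

Put $\sigma=(v-\mu a-by)/r$. For variables $f^1,\dots,f^k$ of the scalar model, let $\Gr(f^1,\dots,f^k)$ be the determinant of the $k\times k$ matrix with entries $\sum_iB_if^j_if^l_i$. For each of the four subsets $J$ of the pair of variables $\{a,\sigma\}$, set
\begin{equation}\label{eq:W}
\Gamma_J=\Gr(y,J)-\frac{\Gr(y,J,u)}{d\,\psi_3},\qquad\text{and let}\qquad
W=\sum_{J}(\lambda\gamma d)^{2-|J|}\,\Gamma_J\,{\bf 1}\{T_5=d-1+|J|\}.
\end{equation}
We put $W=0$ if all labels are equal. Let $I_0(s)=(s^2-1)/2-\log s$.

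\begin{theorem}[Exact law of the order parameters]\label{th:exact}
For every $n\ge2$ and $d\ge3$, the law of $\tau_d$ on ${\cal T}$ is
\begin{equation}\label{eq:exact}
\Prob(\tau_d\in\dd\tau)=\frac{2\Delta d^2r^2}{s^2\gamma^6}\,e^{-dI_0(s)}\;\E_\tau\Big[W\,\delta\big(T_{1:4}-d\,\psi_{1:4}(\tau)\big)\Big]\,\dd\tau .
\end{equation}
Precisely, integrate both sides against a continuous function with compact support in ${\cal T}$, replace $\delta$ by the uniform density on $[-\eta,\eta]^3\times(-\epsilon,0)$, and let $\eta\to0$ and then $\epsilon\to0$.
\end{theorem}

\subsection{Expansion to all orders}

From now on $n,d\to\infty$ with $\alpha=n/d$ fixed. The constants $c,C>0$ do not depend on $d$. For $z\in\R^5$, let
\begin{equation}
K_\tau(z)=\alpha\log\E_\tau e^{z\cdot Y}+\frac{\lambda\gamma}\Delta(e^{z_5}-1)-z\cdot\psi(\tau),\qquad F(\tau)=\nabla K_\tau(0).
\end{equation}
At $s=1$, the system \eqref{eq:FP} is equivalent to $F(\tau)=0$ (Lemma~\ref{lem:FP}). For $\tau$ near a solution, $K_\tau$ has a unique minimizer $z=z(\tau)$, and we define
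\begin{equation}\label{eq:IA}
I(\tau)=I_0(s)-K_\tau(z),\qquad
A_0(\tau)=\frac{2\Delta r^2}{s^2\gamma^6\sqrt{\det(2\pi\nabla^2K_\tau(z))}}\sum_J(\lambda\gamma)^{2-|J|}e^{(1-|J|)z_5}\,\overline\Gamma_J .
\end{equation}
Here $\overline\Gamma_J$ is obtained from $\Gamma_J$ by replacing $d$ with $1$ and each sum $\sum_iB_if_if'_i$ with $\alpha\E_\tau[Bff'e^{z\cdot Y}]/\E_\tau[e^{z\cdot Y}]$.

\begin{theorem}[Complete asymptotics of the order parameters]\label{th:exp}
Suppose that \eqref{eq:FP} has a solution $\tau_*=(m_*,q_*,b_*,\gamma_*,1)$. Then this solution is unique. There are an open ball ${\cal O}$ centered at $\tau_*$, smooth functions $A_0>0,A_1,A_2,\dots$ on its closure, and functions $p_d\ge0$, such that
\[
\Prob(\tau_d\in\dd\tau)=p_d(\tau){\bf 1}_{\cal O}(\tau)\,\dd\tau+R_d(\dd\tau),
\]
where $R_d$ is a nonnegative measure of mass at most $Ce^{-cd}$. For every $k\ge1$, uniformly on ${\cal O}$,
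\begin{equation}\label{eq:exp}
p_d(\tau)=d^{5/2}e^{-dI(\tau)}\Big(\sum_{j<k}\frac{A_j(\tau)}{d^j}+O(d^{-k})\Big).
\end{equation}
The function $I$ is smooth, vanishes at $\tau_*$, and satisfies $I(\tau)\ge c|\tau-\tau_*|^2$ on ${\cal O}$. Its Hessian at $\tau_*$ is the positive definite matrix
\begin{equation}\label{eq:H}
H=DF(\tau_*)^\top\big[\nabla^2K_{\tau_*}(0)\big]^{-1}DF(\tau_*)+{\rm diag}(0,0,0,0,2).
\end{equation}
\end{theorem}

The proof computes each $A_j$ from finitely many moments of the scalar model tilted by $e^{z\cdot Y}$. Integrating \eqref{eq:exp} gives the corrections to the errors.

\begin{theorem}[Generalization and training error to all orders]\label{th:err}
Under the hypothesis of Theorem~\ref{th:exp}, let $f$ be a bounded Borel function that is smooth near $\tau_*$, for instance $\varepsilon_{\rm gen}$. There are constants $f_j$ such that, for every $k$,
\begin{equation}\label{eq:mean}
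\E f(\tau_d)=f(\tau_*)+\frac{f_1}d+\dots+\frac{f_{k-1}}{d^{k-1}}+O(d^{-k}).
\end{equation}
With $H^{ij}$ the entries of $H^{-1}$, repeated indices summed and derivatives taken at $\tau_*$,
\begin{equation}\label{eq:f1}
f_1=\tfrac12H^{ij}\partial_{ij}f+H^{ij}\,\partial_if\,\big(\partial_j\log A_0-\tfrac12H^{ll'}\partial_{jll'}I\big).
\end{equation}
If $\varphi$ is a bounded Borel function, or if $\varphi(v,u)=\ell(v)$, then $\E[n^{-1}\sum_i\varphi(v_i,u_i)]$ also has an expansion to all orders in $1/d$, with leading term $\E_{\tau_*}\varphi(v,u)$. In particular, the mean training error, the mean fraction of support vectors and $\E[\min{\cal L}]/d$ have such expansions.
\end{theorem}

The existence of a fixed point, which the description in \cite{MKLZ} also requires, can fail only when the estimator degenerates.

\begin{proposition}\label{prop:exist}
If \eqref{eq:FP} has no solution, then $q_d\to0$ in probability. A solution exists for every differentiable loss, and for the hinge loss when $\rho=1/2$.
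\end{proposition}

\section{Proof sketches}

This section describes the main steps. The complete proofs are in Appendices~\ref{app:exact}--\ref{app:proofs}.

\subsection{The optimality conditions and their Jacobian}

By convexity, the optimality conditions generically have exactly one solution. The expected number of solutions in a set is therefore the probability that the minimizer lies in that set. We parametrize the graph of $-\partial\ell$ by the proximal map, so that the conditions become Lipschitz equations and the area formula applies.

The Cauchy--Binet formula writes the Jacobian as a sum of squared minors, indexed by a set $S$ of samples. Each minor has at most three deterministic columns, and its other columns are independent Gaussian vectors, so its mean square is explicit. The indicator of $S$ becomes the mark $B$. The number of Gaussian columns left out of the minor becomes the Poisson variable $\Pi$.

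\subsection{Asymptotic evaluation}

The right side of \eqref{eq:exact} is a weighted density of $T$ at the point $d\psi(\tau)$, and $\E_\tau T-d\psi(\tau)=dF(\tau)$. A Chernoff bound makes it exponentially small away from the fixed point. Near the fixed point we tilt the scalar model and use Fourier inversion. For a non-smooth loss the law of $T$ can have a singular part, and we show that this part stays negligible under the delta constraint.

Two further steps need no computation. The matrix $H$ cannot be singular, because $p_d$ has mass at most one. The region $r\approx0$, where the formula degenerates, is excluded by concentration of measure.

\subsection{Interpretation of the constraints}

Averaging the five constraints in \eqref{eq:exact} gives back the system \eqref{eq:FP}. Theorem~\ref{th:exact} thus says that these equations hold exactly at finite size, once expectations are replaced by empirical averages and configurations are weighted by $W$. The equation for $\gamma$ becomes a count of dimensions: up to one unit, $d$ is the sum of $\sum_iB_i$ directions fixed by the samples and $\Pi$ directions fixed by the penalty.

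\section{Consequences of the formulas}

We assume in this section that \eqref{eq:FP} has a solution.

\paragraph*{\textbf{Fluctuations ---}}
Set $x=\sqrt d(\tau-\tau_*)$ in \eqref{eq:exp} and expand as in Appendix~\ref{app:err}. This gives polynomials $P_j$, of the parity of $j$, such that for every $k$
\begin{equation}\label{eq:edge}
\sup_{E\subset\R^5\ {\rm Borel}}\Big|\Prob\big(\sqrt d(\tau_d-\tau_*)\in E\big)-\int_E\Big(1+\sum_{j=1}^{k-1}\frac{P_j(x)}{d^{j/2}}\Big){\cal N}(0,H^{-1})(\dd x)\Big|=O(d^{-k/2}).
\end{equation}
Hence $\sqrt d\,(\varepsilon_{\rm gen}(\tau_d)-\varepsilon_{\rm gen}(\tau_*))$ is asymptotically normal with variance $\nabla\varepsilon_{\rm gen}^\top H^{-1}\nabla\varepsilon_{\rm gen}$. This variance is positive because $\partial_m\varepsilon_{\rm gen}<0$. A single experiment therefore deviates from the prediction of \cite{MKLZ} by exactly the order $d^{-1/2}$, while the average over experiments deviates by $O(1/d)$.

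\paragraph*{\textbf{The law of the whole estimator ---}}
Given ${\bf v}^*$ and $\tau_d$, rotation invariance makes the component of ${\bf w}$ orthogonal to ${\bf v}^*$ uniform on a sphere of radius $r_d\sqrt d$. So \eqref{eq:edge} determines the law of $({\bf v}^*,{\bf w},b)\in\R^{2d+1}$ in total variation, up to any prescribed power of $1/d$.

\paragraph*{\textbf{Equal clusters and strong regularization ---}}
For $\rho=1/2$, it was observed in \cite{MKLZ} that the limiting error becomes Bayes-optimal as $\lambda\to\infty$, whereas simulations deteriorate at large $\lambda$. We can compute the part of the error that is caused by fitting the bias.

The symmetry $(y,b)\mapsto(-y,-b)$ gives $b_*=0$ and makes $I$ even in $b$. At $\tau_*$, it also makes $Y_4$ uncorrelated with the other coordinates and gives $\partial_bF_j=0$ for $j\ne4$. Since $\partial_bF_4=-\alpha\E_{\tau_*}[B]/\gamma_*$, equations \eqref{eq:H} and \eqref{eq:FP} give
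\[
H^{bb}=\frac{\Delta(q_*-m_*^2)}{(1-\lambda\gamma_*/\Delta)^2}.
\]
With $x_*=m_*/\sqrt{\Delta q_*}$, Theorem~\ref{th:err} then yields, for each of our losses,
\begin{equation}
\E\big[\varepsilon_{\rm gen}(m_d,q_d,b_d)-\varepsilon_{\rm gen}(m_d,q_d,0)\big]
=\frac1d\,\frac{x_*e^{-x_*^2/2}}{2\sqrt{2\pi}}\,\frac{1-m_*^2/q_*}{(1-\lambda\gamma_*/\Delta)^2}+O(d^{-2}).
\end{equation}
For the square loss and $\lambda\to\infty$, we have $1-\lambda\gamma_*/\Delta=\alpha\gamma_*/(1+\gamma_*)\sim\alpha\Delta/\lambda$ and $m_*^2/q_*\to\alpha/(\alpha+\Delta)$. The coefficient of $1/d$ thus grows like $\lambda^2$. This suggests a crossover at $\lambda$ of order $\sqrt d$. We do not prove that crossover, since our expansions are for fixed $\lambda>0$.

\appendix

\section{Derivation of the exact law}\label{app:exact}

We use two facts about locally Lipschitz maps \cite[Chapter~3]{EG}. The area formula states that $\int f\,|\det D\Phi|=\int\sum_{x\in\Phi^{-1}(\xi)}f(x)\,\dd\xi$ for $\Phi:\R^k\to\R^k$ and Borel $f\ge0$. The coarea formula implies that a map $\R^k\to\R^l$ sends Lebesgue measure, restricted to the set where the differential has rank $l$, to an absolutely continuous measure.

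\subsection{The optimality conditions}

Rotate ${\bf v}^*$ onto the first axis and write $\theta={\bf w}/\sqrt d=(\mu,\theta_\perp)$, so that $r=\|\theta_\perp\|$. The matrix with rows $y_i{\bf x}_i^\top$ becomes $X=(a,\sqrt\Delta G)$. Given $s$ and $y$, the entries $a_i\sim{\cal N}(s,\Delta)$ and $G_{ij}\sim{\cal N}(0,1)$ are independent. We assume that both labels occur.

Since $\ell$ is convex, nonnegative and not constant, there is $\epsilon_0>0$ such that
\begin{equation}\label{eq:coer}
\ell(x+b)+\ell(x'-b)\ge2\epsilon_0|b|-C(1+|x|+|x'|).
\end{equation}
Thus ${\cal L}-\zeta b$ is coercive for $0\le\zeta\le\epsilon_0$. Its optimality conditions are
\begin{equation}\label{eq:KKT}
v=X\theta+by,\qquad u_i\in-\partial\ell(v_i),\qquad X^\top u=\lambda d\,\theta,\qquad y\cdot u=-\zeta.
\end{equation}
The solutions $((\theta,b),u)$ are the saddle points of a convex-concave function, so they form a product of two convex sets. The vector $\theta$ is unique by strict convexity of the penalty. The bias is nondecreasing in $\zeta$. It is therefore unique for all but countably many $\zeta$, and it tends to the largest optimal bias as $\zeta\downarrow0$.

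Almost surely, $u$ is unique whenever $\theta\ne0$. Indeed, two values of $u$ differ by a vector in $\ker(X,y)^\top$ supported on the indices where $v_i$ is a kink of $\ell$. Any $d+1$ or fewer rows of $(X,y)$ are almost surely independent, so there would be a set $S$ of $d+2$ such indices. There are countably many possible kink vectors $v_S$. One that is not a multiple of $y_S$ is almost surely outside the range of $(X,y)_S$. One that is a multiple of $y_S$ forces $\theta=0$.

Solutions stay bounded as $\zeta\downarrow0$, and their limits solve \eqref{eq:KKT} with $\zeta=0$. Hence, if $\tau(\zeta)$ denotes the order parameters of \eqref{eq:KKT}, then $f(\tau(\zeta))\to f(\tau_d)$ almost surely for every $f\in C_c({\cal T})$, with the convention $f(\dagger)=0$.

\subsection{A reference measure}

The curve ${\cal C}=\{(v,u):u\in-\partial\ell(v)\}$ is parametrized by $t=v-u\in\R$ \cite{Minty}. Here $v=V(t)$ is the proximal map of $\ell$, $u=U(t)=V(t)-t$, and $0\le V'\le1$. A \emph{sample} is a point $\omega=(y,a,v,u,B)$ with $(v,u)\in{\cal C}$. Let $\nu$ be the product of counting measure in $y$, Lebesgue measure in $a$, and the measure
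\[
|\dd v|=V'\,\dd t\ \text{ on }\{B=0\},\qquad |\dd u|=(1-V')\,\dd t\ \text{ on }\{B=1\}.
\]
In the parametrization $h=v-\gamma u$ we have $|\dd v|=\partial_hv\,\dd h$ and $\gamma|\dd u|=(1-\partial_hv)\,\dd h$. The scalar model therefore has $\nu$-density
\begin{equation}\label{eq:dens}
\varpi_\tau(\omega)=\Prob(y)\,\frac{e^{-(a-s)^2/2\Delta}}{\sqrt{2\pi\Delta}}\,\frac{\gamma^B}{\sqrt{2\pi\Delta r^2}}\exp\Big(-\frac{(v-\gamma u-\mu a-by)^2}{2\Delta r^2}\Big).
\end{equation}
On ${\cal C}$ we have $|u|+|v|\le C(1+|v-\gamma u|)$. So, locally uniformly in $\tau$, the function $\varpi_\tau$ and each of its $\tau$-derivatives are bounded by $Ce^{-c(a^2+u^2+v^2)}$. The loss enters only through $\nu$, which does not depend on $\tau$. Consequently $\E_\tau[Z(\omega)e^{z\cdot Y}]$ is smooth in $(\tau,z)$, for small complex $z$ and any Borel function $Z$ of polynomial growth.

\subsection{The area formula}

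Fix $s,a,y$ and define
\[
\Phi(\theta,b,t)=\big(\lambda d\,\theta-X^\top U(t),\ -y\cdot U(t),\ V(t)-X\theta-by\big),
\]
where $U$ and $V$ act coordinatewise on $t\in\R^n$. Put $\bar X=(X,y)$, $P={\rm diag}(V'(t_i))$ and $\Lambda=\lambda d\,{\rm diag}(1,\dots,1,0)$. If $P$ is invertible, then $\det D\Phi=\det P\,\det(\Lambda+\bar X^\top(P^{-1}-{\rm Id})\bar X)$. Expanding in principal minors and using the Cauchy--Binet formula, we get
\begin{equation}\label{eq:CB}
\det D\Phi=\sum_{S\subset[n]}D_S\prod_{i\in S}(1-V'(t_i))\prod_{i\notin S}V'(t_i),\qquad
D_S=\sum_{L\subset[d],\,|L|=|S|-1}(\lambda d)^{d-|L|}\det(X_{S,L},y_S)^2.
\end{equation}
By continuity this holds for singular $P$ too. With $S=\{i:B_i=1\}$, the products in \eqref{eq:CB} are exactly the weights that define $\nu^{\otimes n}$.

A fiber $\Phi^{-1}(\xi)$ is the solution set of the optimality conditions for the problem with a linear term added and the margins shifted. Call $\zeta$ the coordinate $\xi_{d+1}$. For $\zeta\in[0,\epsilon_0]$ the fiber is nonempty, convex and locally bounded in $\xi$. By the area formula it is countable for almost every such $\xi$, and so it is a single point.

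Let $\epsilon\le\epsilon_0$. Take $\zeta$ uniform on $(0,\epsilon)$ and the other coordinates of $\xi$ uniform on $[-\eta,\eta]$, all independent, and let $k_\eta$ be the density of $\xi$. Let $f(\mu,r,b,t)$ be continuous with compact support in $\{r>0,\ u\neq0\}$. The area formula gives
\begin{equation}\label{eq:area}
\E_{G,\xi}\,f(\Phi^{-1}(\xi))=\int f\;\E_G\big[k_\eta(\Phi)\det D\Phi\big]\,\dd\theta\,\dd b\,\dd t.
\end{equation}
As $\eta\to0$, the uniqueness statements above show that the left side tends to the mean of $f$ at the solution of \eqref{eq:KKT}.

On the right side we use polar coordinates for $\theta_\perp$. With $N=d-2$, they contribute the factor $|\mathbb S^N|r^N$. By rotation invariance we may put $\theta_\perp$ on the first axis and write $G=(\tilde g,G')$, where $G'$ has $N$ columns. The coordinates of $\Phi$ that are confined to $[-\eta,\eta]$ are
\[
-\sqrt\Delta\,G'^\top u,\qquad v-\mu a-by-\sqrt\Delta\,r\tilde g,\qquad \lambda d\mu-a\cdot u,\qquad \lambda dr-\sqrt\Delta\,\tilde g\cdot u .
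\]
For fixed $(b,t)$, the rest of the integrand is continuous in $(G',\tilde g,\mu,r)$. We integrate these variables in that order and let $\eta\to0$.
\begin{itemize}
\item The first group gives the factor $(2\pi\Delta\|u\|^2)^{-N/2}$ and conditions on $G'^\top u=0$.
\item The second sets $\sqrt\Delta\,\tilde g=\sigma$ and gives $(2\pi\Delta r^2)^{-n/2}e^{-\|\tilde g\|^2/2}$.
\item The third sets $a\cdot u=\lambda d\mu$ and gives $1/(\lambda d)$.
\item The fourth is now $\lambda dr-(v-\mu a-by)\cdot u/r$, whose $r$-derivative at a zero is $2\lambda d$. It sets $(v-by)\cdot u=\lambda dq$ and gives $1/(2\lambda d)$.
\end{itemize}
These changes of variables are uniformly nondegenerate on the support of $f$, so dominated convergence applies in $(b,t)$. Put $\delta_\epsilon=\epsilon^{-1}{\bf 1}_{(-\epsilon,0)}$. The limit is the integral of $f\,\delta_\epsilon(y\cdot u)$ over $b$ and over the marked points $(v_i,u_i,B_i)$, with weight
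\begin{equation}\label{eq:weight}
\frac{|\mathbb S^N|\,r^N}{2\lambda^2d^2\,(2\pi\Delta\|u\|^2)^{N/2}}\;\frac{e^{-\|\tilde g\|^2/2}}{(2\pi\Delta r^2)^{n/2}}\;\E[D_S\mid G'^\top u=0].
\end{equation}

\subsection{The expected determinant}

Define $\gamma$ by $\|u\|^2=d\Delta r^2/\gamma^2$. Together with the two constraints just found, this says that $T_{1:3}=d\psi_{1:3}(\tau)$.

A minor in $D_S$ consists of the column $y$, a subset $J$ of the columns $\{a,\sigma\}$, and $l=|S|-|J|-1$ columns of $\sqrt\Delta G'$. Given $G'^\top u=0$, the columns of $G'$ are independent with covariance ${\rm Id}-uu^\top/\|u\|^2$. Restrict them to $S$ and project them on the orthogonal complement of the deterministic columns in $\R^S$. Let $\tilde u$ be the projection of $u_S$ on the same space.

An $l\times l$ matrix with independent ${\cal N}(0,\Sigma)$ columns has mean squared determinant $l!\det\Sigma$. The mean square of the minor is therefore
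\[
\Gr(y,J)\,\Delta^l\,l!\,\Big(1-\frac{\|\tilde u\|^2}{\|u\|^2}\Big)=\Delta^l\,l!\,\Gamma_J .
\]
If the deterministic columns are dependent, both the minor and $\Gamma_J$ vanish. Summing over the choices of columns and using $\lambda d=\kappa\Delta/\gamma$, we obtain
\begin{equation}\label{eq:Edet}
\E[D_S\mid G'^\top u=0]=\sum_{J:\,0\le l\le N}(\lambda d)^{2-|J|+N-l}\Delta^l\frac{N!}{(N-l)!}\,\Gamma_J
=N!\Big(\frac\Delta\gamma\Big)^Ne^\kappa\gamma^{|S|-3}\,\overline W .
\end{equation}
Here $\overline W$ is the average of $W$ over $\Pi$. We used that $\Pi=N-l$ is the event $T_5=d-1+|J|$.

Since $\sqrt\Delta\,\tilde g\cdot u=\lambda dr$, we also have
\[
\frac{\|v-\gamma u-\mu a-by\|^2}{\Delta r^2}=\|\tilde g\|^2-2\kappa+d .
\]
Let $\chi_d$ be the chi-square density with $d$ degrees of freedom. The duplication formula for the Gamma function gives $|\mathbb S^N|\,N!\,(2\pi d)^{-N/2}e^{d/2}=1/\chi_d(d)$. Hence \eqref{eq:weight}, multiplied by the density of $(a,y)$, equals
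\[
\frac{\overline W}{2\lambda^2d^2\gamma^3\chi_d(d)}\prod_i\varpi_\tau(\omega_i).
\]
The density of $s$ is $2ds\,\chi_d(ds^2)=2d\,\chi_d(d)\,e^{-dI_0(s)}/s$. We have proved the following.

\begin{lemma}\label{lem:M}
Let $\tau=\tau(\omega,b,s)$ solve $T_{1:3}=d\psi_{1:3}(\tau)$. On the set where such a $\tau\in{\cal T}$ exists, define
\begin{equation}\label{eq:M}
M_\epsilon=\frac{e^{-dI_0(s)}}{\lambda^2d\,\gamma^3s}\,\overline W\,\delta_\epsilon(T_4)\prod_i\varpi_\tau(\omega_i)\,\nu(\dd\omega_i)\;\dd b\,\dd s .
\end{equation}
This measure is nonnegative. After summation over the marks, it is the law of $(y,a,v,u,b,s)$ for the solution of \eqref{eq:KKT} with $\zeta$ uniform on $(0,\epsilon)$, restricted to the event that both labels occur and $r>0$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{th:exact}.}
For fixed $(\omega,b,s)$, the vector $T_{1:3}$ is fixed. The map $(m,q,\gamma)\mapsto d\psi_{1:3}$ is a diffeomorphism onto its image, with absolute Jacobian $2\lambda^2d^3\Delta r^2/(s\gamma^3)$. Write $\E_\tau$ in \eqref{eq:exact} as an integral against $\nu^{\otimes n}$ and integrate first over $(m,q,\gamma)$. By dominated convergence, the limit $\eta\to0$ is $\int f(\tau)\,\dd M_\epsilon$. This step remains valid with any additional Borel factor of polynomial growth in $\omega$. By Lemma~\ref{lem:M}, the limit $\epsilon\to0$ is $\E f(\tau_d)$. \epf

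\section{Properties of the scalar model}

The uniqueness argument below is a monotonicity version of the Hilbert-space convexity arguments in \cite{MRSY,AMS}.

\begin{lemma}\label{lem:FP}
At $s=1$, the conditions $F_{1:4}=0$, $F=0$ and \eqref{eq:FP} are equivalent. They have at most one solution.
\end{lemma}

\pf Put $\beta=\alpha\E_\tau B$, so that $F_5=\beta+\lambda\gamma/\Delta-1$ and $\alpha\E_\tau\partial_hu=-\beta/\gamma$. Gaussian integration by parts gives
\[
\alpha\E_\tau[au]=s\alpha\E_\tau u-\Delta\mu\beta/\gamma,\qquad \alpha\sqrt\Delta\,\E_\tau[gu]=-\Delta r\beta/\gamma.
\]
Since $v=\mu a+by+\sqrt\Delta rg+\gamma u$, it follows that
\[
F_1=s\alpha\E_\tau u-\frac{\Delta\mu}\gamma(1+F_5),\qquad F_2=\mu F_1+\gamma F_3-\frac{\Delta r^2}\gamma F_5 .
\]
This proves the equivalences.

Now realize two solutions $\tau,\tau'$ with the same $(y,a,g)$. Put $\varrho=(\alpha\E u^2)^{1/2}=\sqrt\Delta r/\gamma$, and define $\varrho'$ likewise. We have $\alpha\E[au]=\lambda\mu$, $\E[yu]=0$ and $\alpha\sqrt\Delta\E[gu]=\lambda r-\sqrt\Delta\varrho$. Hence
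\[
\alpha\E[(u-u')(v-v')]=\lambda(\mu-\mu')^2+\lambda(r-r')^2+(\gamma+\gamma')(\varrho\varrho'-\alpha\E[uu']).
\]
The integrand on the left is nonpositive because $\partial\ell$ is monotone. The three terms on the right are nonnegative. So they all vanish, which gives $\mu=\mu'$, $r=r'$, $\gamma u=\gamma'u'$ and $v-v'=(b-b')y$. As $(u-u')(v-v')=0$ almost surely, either $\gamma=\gamma'$ or $b=b'$.

If $\gamma=\gamma'$, the nonconstant monotone function $h\mapsto u$ is invariant under the shift by $b-b'$, so $b=b'$. If $b=b'$, then $v=v'$. By \eqref{eq:dens}, $\ell'(v)$ exists and is nonzero with positive probability. On that event $u=u'\ne0$, so $\gamma=\gamma'$. \epf

\begin{lemma}\label{lem:block}
The covariance of $Y_{1:4}$ is nonsingular. There is a bounded Borel set ${\cal S}$ of $6$-tuples of samples, each containing both labels, with the following property. Under the scalar model tilted by $e^{z\cdot Y}$, the set ${\cal S}$ has probability at least $c$, and given ${\cal S}$ the sum of the six vectors $Y_{1:4}$ has a density bounded by $C$. The constants are uniform for $\tau$ in a compact set and small real $z$.
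\end{lemma}

\pf Changing $b$ acts on $Y_{1:4}$ by a linear map of determinant one. It therefore suffices to consider the locally Lipschitz function $Y^0=(aU,VU,U^2,yU)$ of $(a,t)$.

Suppose that $z\neq0$ and that $z\cdot Y^0$ is constant for each value of $y$. The function $U$ is not constant. Varying $a$ gives $z_1=0$, and comparing the two labels gives $z_4=0$. Then $z_2\ne0$, so $u(v+ku)=k'$ on ${\cal C}$ for some constants $k,k'$.

If $k'\neq0$, then $u$ has constant sign, say positive. As $\ell$ is bounded below, $u\to0$ when $v\to+\infty$. Thus $-\ell'(v)\sim k'/v$, which contradicts $\ell\ge0$. The other sign is symmetric. If $k'=0$, then $U(t)(t+(1+k)U(t))=0$ for all $t$, and this forces $U(0)=0$. So $(0,0)\in{\cal C}$ and $0$ minimizes $\ell$, which we excluded. Hence no such $z$ exists, and the first claim follows.

It also follows that, for every proper subspace of $\R^4$, one of $\partial_aY^0$, $\partial_tY^0$ lies outside that subspace on a set of positive measure. We add one sample at a time and apply Fubini's theorem. For suitable labels, the sum of four copies of $Y^0$ then has a differential of rank $4$ on a bounded set of positive measure in $\R^8$. By the coarea formula, the image of Lebesgue measure on this set has a density. Restrict the set to the preimage of the region where this density is at most a large constant. Append two bounded samples with opposite labels, and allow all marks. This defines ${\cal S}$. The claims follow because the tilted law of $(y,a,t)$ has a density bounded above and below on bounded sets. \epf

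\section{Details of proofs}\label{app:proofs}

In this appendix $d$ is large, and all estimates are uniform in $\epsilon\le\epsilon_0$.

\subsection{A priori bounds}

The singular values of a $p\times k$ standard Gaussian matrix with $k\le p$ lie within $\sqrt k+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}. With a union bound over supports, this gives $\delta_0>0$ and an event ${\cal G}$ of probability at least $1-Ce^{-cd}$ on which:
\begin{itemize}
\item $s\in[\frac12,2]$, each label occurs at least $cn$ times, and $\|X\|_{\rm op}\le C\sqrt d$;
\item $\|G^\top x\|\ge\frac12\sqrt d\,\|x\|$ for every $x\in\R^n$ with at most $\delta_0n$ nonzero entries.
\end{itemize}

\begin{lemma}\label{lem:apriori}
On ${\cal G}$, every solution of \eqref{eq:KKT} satisfies $\|\theta\|+|b|\le C$ and $\|a\|^2+\|v\|^2+\|u\|^2\le C_0d$. If $r>0$, then $cr\le\gamma\le C$.
\end{lemma}

\pf The average of $v_i$ over the class $y_i=\pm1$ is $\pm b+O(\|\theta\|)$. Compare the solution with $(\theta,b)=0$, and use Jensen's inequality in each class together with \eqref{eq:coer}. This gives
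\[
\tfrac12\lambda d\|\theta\|^2+cn\big(2\epsilon_0|b|-C(1+\|\theta\|)\big)\le n\ell(0)+\epsilon_0|b|.
\]
Hence $\theta$ and $b$ are bounded, and $\|a\|+\|v\|\le C\sqrt d$.

For a large constant $C'$, the set $L=\{i:|v_i|>C'\}$ has at most $\delta_0n$ elements. Outside $L$ the $u_i$ are bounded. Since $\sqrt\Delta\|G^\top u\|=\lambda dr$,
\[
\tfrac12\sqrt d\,\|u_L\|\le\|G^\top u\|+\|G^\top u_{L^c}\|\le Cd .
\]
Thus $\|u\|\le C\sqrt d$, which gives $\gamma\ge cr$. Finally, $\lambda dr\le C\sqrt d\|u\|$ gives $\gamma\le C$. \epf

\subsection{Localization}

Split the samples into $\lfloor n/6\rfloor$ blocks of six, with at most five left over. Let ${\cal B}$ be the event that at least $c_1n$ blocks lie in ${\cal S}$. For small $c_1$, its complement has exponentially small probability under the laws of Lemma~\ref{lem:block}, even if one block is discarded.

\begin{lemma}\label{lem:loc}
Let ${\cal D}\subset{\cal T}$ be compact. If $c_1$ is small enough, then $M_\epsilon(\tau\in{\cal D},\,{\cal B}^c)\le Ce^{-cd}$. If ${\cal D}$ contains no solution of \eqref{eq:FP} with $s=1$, then $M_\epsilon(\tau\in{\cal D})\le Ce^{-cd}$.
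\end{lemma}

\pf By Lemmas~\ref{lem:M} and~\ref{lem:apriori}, we may restrict $M_\epsilon$ to $\|a\|^2+\|v\|^2+\|u\|^2\le C_0d$. There $\overline W\le Cd^3\sum_iB_i$, and the $\tau$-gradient of $\sum_i\log\varpi_\tau(\omega_i)$ is $O(d)$.

Cover ${\cal D}$ by $O(d^5)$ balls of radius $1/d$ with centers $\tau'\in{\cal D}$. On such a ball, replacing $\tau$ by $\tau'$ in the exponential factors of \eqref{eq:M} costs a constant. So, for any event $E$ of the samples,
\begin{equation}\label{eq:ball}
M_\epsilon(\text{ball},E)\le Cd^2e^{-dI_0(s')}\sum_i\E_{\tau'}\Big[B_i\,\delta_\epsilon(T_4)\,{\bf 1}_E\,{\bf 1}\{|T_{1:4}-d\psi_{1:4}(\tau')|\le C\}\Big].
\end{equation}
On $\{B=1\}$ the reference measure is $|\dd u|$. The Gaussian bound on \eqref{eq:dens} therefore gives, for small $z$,
\begin{equation}\label{eq:one}
\sup_{x\in\R}\ \E_{\tau'}\big[B\,\delta_\epsilon(yu+x)\,e^{z\cdot Y}\big]\le C .
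\end{equation}

For the first claim, enlarge ${\cal B}^c$ by discarding the block of sample $i$, and integrate over that sample using \eqref{eq:one}. What remains is exponentially small.

For the second, take $z=-\eta(F_{1:4}(\tau'),0)$ with a small constant $\eta$, and bound the last indicator in \eqref{eq:ball} by $Ce^{z\cdot(T-d\psi(\tau'))}$. By \eqref{eq:one}, the right side of \eqref{eq:ball} is at most
\[
Cd^3e^{-dI_0(s')+dK_{\tau'}(z)}\le Cd^3\exp\big(-d\,[I_0(s')+\tfrac\eta2|F_{1:4}(\tau')|^2]\big).
\]
By Lemma~\ref{lem:FP} and compactness, the bracket is bounded away from zero on ${\cal D}$. \epf

\subsection{Expansion near the fixed point}

By Lemma~\ref{lem:block} and the Poisson term, $\nabla^2K_{\tau_*}(0)$ is positive definite. The implicit function theorem gives a smooth minimizer $z(\tau)$ near the closure of a small ball ${\cal O}$, with $z(\tau_*)=0$. We fix $c_1$ for this ball. Let $\widetilde\E$ be expectation after tilting by $e^{z(\tau)\cdot T}$. Under it the samples and $\Pi$ remain independent, $\Pi$ is Poisson with mean of order $d$, and $\widetilde\E T=d\psi$.

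\begin{lemma}\label{lem:fourier}
Let $Z$ be a finite list of Borel functions of a sample, of polynomial growth. Let $\cal P$ be a polynomial whose coefficients are smooth in $\tau$. The signed measure
\[
\widetilde\E\Big[{\cal P}\Big(\frac1d\sum_iZ(\omega_i)\Big){\bf 1}_{\cal B}\,;\ T-d\psi\in\cdot\,\Big]
\]
on $\R^4\times\mathbb Z$ has a continuous density, bounded uniformly in $\tau\in{\cal O}$. For each fixed $l\in\mathbb Z$ and each $k$, its value at $(0,l)$ is $d^{-5/2}\big(\sum_{j<k}\mathsf a_j(\tau)d^{-j}+O(d^{-k})\big)$, uniformly on ${\cal O}$. The $\mathsf a_j$ are smooth, and $\mathsf a_0={\cal P}(\alpha\widetilde\E Z)\det(2\pi\nabla^2K_\tau(z))^{-1/2}$.
\end{lemma}

\pf Let $\Psi(\xi)$, for $\xi\in\R^4\times[-\pi,\pi]$, be the Fourier transform of the measure. Fix a small $\delta>0$.

\emph{Frequencies $|\xi|\ge\delta$.} Expand ${\cal P}$ into products that each involve a bounded number of samples. The absolute values of the coefficients have a bounded sum. For each product, condition on which blocks lie in ${\cal S}$, on all samples outside those blocks, and on the blocks that the product involves. This gives
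\[
|\Psi(\xi)|\le C\,\phi(\xi_{1:4})^{c_1n-C}\,e^{-cd(1-\cos\xi_5)},\qquad \phi=\sum_{j=0}^6|\widehat{\mathsf p}_j|\le1 .
\]
Here $\mathsf p_j$ is the density of the block sum of $Y_{1:4}$, given ${\cal S}$, on the event that the block has $j$ marks.

The $\mathsf p_j$ are uniformly bounded and supported in a fixed ball. By Plancherel's theorem, $\int\phi^2\le C$. Moreover, for suitable phases $\vartheta_j$,
\[
1-\phi(\xi_{1:4})=\sum_j\int\mathsf p_j(x)\big(1-\cos(\xi_{1:4}\cdot x-\vartheta_j)\big)\dd x .
\]
For $|\xi_{1:4}|\ge\delta/2$, the part of the ball where the cosine exceeds $1-\eta$ has volume tending to zero with $\eta$, uniformly in the frequency and the phase. Hence $\phi\le1-c$ there. At the remaining frequencies $|\xi_5|\ge\delta/2$. We conclude that $\int_{|\xi|\ge\delta}|\Psi|\le Ce^{-cd}$. In particular $\Psi$ is integrable, and Fourier inversion gives a bounded continuous density.

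\emph{Frequencies $|\xi|<\delta$.} Dropping ${\bf 1}_{\cal B}$ changes $\Psi$ by $O(e^{-cd})$, by the Cauchy--Schwarz inequality. Group the terms of ${\cal P}$ according to which sample indices coincide. By independence, the transform becomes
\[
e^{d[K_\tau(z+i\xi)-K_\tau(z)]}\,{\cal R}(\tau,\xi,1/d).
\]
Here ${\cal R}$ is a polynomial in $1/d$ with coefficients smooth in $(\tau,\xi)$, and ${\cal R}(\tau,0,0)={\cal P}(\alpha\widetilde\E Z)$. The exponent has no linear term in $\xi$, and its real part is at most $-cd|\xi|^2$.

Multiply by $(2\pi)^{-5}e^{-il\xi_5}$ and put $\xi=x/\sqrt d$. The region $|x|>d^{1/10}$ contributes less than any power of $1/d$. On the rest, Taylor's formula gives $e^{-x^\top\nabla^2K_\tau(z)x/2}$ times a series in $d^{-1/2}$. The $j$-th coefficient is a polynomial in $x$ of the parity of $j$, smooth in $\tau$. The remainder after $2k$ terms is at most $Cd^{-k}e^{-c|x|^2}$. The odd terms integrate to zero, and the lemma follows. \epf

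\subsection{Proof of Theorem~\ref{th:exp}}

Uniqueness is part of Lemma~\ref{lem:FP}.

\emph{The density.} Insert ${\bf 1}_{\cal B}$ in the proof of Theorem~\ref{th:exact}, and use
\[
\E_\tau[\,\cdot\,]=e^{dK_\tau(z)}\,\widetilde\E\big[\,\cdot\ e^{-z\cdot(T-d\psi)}\big].
\]
Both labels occur on ${\cal B}$, and $d^{-|J|-1}\Gamma_J$ is a polynomial of the kind treated in Lemma~\ref{lem:fourier}. By that lemma and dominated convergence, the $\tau$-marginal of ${\bf 1}_{\cal B}M_\epsilon$ has a density on ${\cal O}$. As $\epsilon\to0$, this density converges boundedly to a function $p_d\ge0$. Applying the lemma with $l=|J|-1$ gives \eqref{eq:exp} and \eqref{eq:IA}. The power of $d$ is $2+3-\frac52=\frac52$.

Since ${\bf 1}_{\cal B}M_\epsilon\le M_\epsilon$, the remainder $R_d$ is nonnegative. Apply Lemma~\ref{lem:loc} inside and outside ${\cal O}$ and let $\epsilon\to0$. This gives
\begin{equation}\label{eq:Rcompact}
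R_d({\cal D})\le Ce^{-cd}\qquad\text{for each compact }{\cal D}\subset{\cal T}.
\end{equation}

\emph{Nondegeneracy.} At $\tau_*$ we have $z=0$ and $\psi_3=\alpha\E u^2$. Adding $u$ to a Gram determinant multiplies it by at most $\alpha\E[Bu^2]$. So every $\overline\Gamma_J$ is nonnegative, and
\[
\overline\Gamma_\emptyset\ge\alpha\E[B]\;\frac{\E[(1-B)u^2]}{\E[u^2]}>0 .
\]
The strict inequality follows from \eqref{eq:dens}, because $U$ is not constant and $\ell'$ is not almost everywhere zero. Thus $A_0(\tau_*)>0$.

As $K_\tau(0)=0$, we have $I\ge0=I(\tau_*)$. Expanding $\min_zK_\tau(z)$ to second order in $F$ gives \eqref{eq:H}. By \eqref{eq:exp},
\[
d^{-5/2}p_d(\tau_*+x/\sqrt d)\longrightarrow A_0(\tau_*)\,e^{-x^\top Hx/2}
\]
locally uniformly. Since $\int p_d\le1$, Fatou's lemma shows that the limit is integrable. Hence $H$ is positive definite. We shrink ${\cal O}$ so that $A_0>0$ and $I\ge c|\tau-\tau_*|^2$ on its closure. The preceding arguments apply to the smaller ball as well. The same limit shows that the event ${\cal A}={\cal G}\cap\{r_d\ge r_*/2\}$ has probability at least some $c_2>0$.

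\emph{Exclusion of small $r$.} Consider two data sets in ${\cal G}$ and their solutions at $\zeta=0$. Monotonicity gives $(u-u')\cdot(v-v')\le0$. With \eqref{eq:KKT} and Lemma~\ref{lem:apriori}, this yields
\begin{align}
\lambda d\|\theta-\theta'\|^2&\le u\cdot\big[(X'-X)\theta'+b'(y'-y)\big]+u'\cdot\big[(X-X')\theta+b(y-y')\big]\nonumber\\
&\le C\sqrt d\,\big(\|X-X'\|_{\rm op}+\|y-y'\|\big).\label{eq:stab}
\end{align}
We can write $X=s{\bf 1}e_1^\top+\sqrt\Delta\,{\bf Z}$. This is a $C$-Lipschitz function of the standard Gaussian vector $({\bf v}^*,{\bf Z})$, which is independent of $y$.

We use the following form of concentration \cite{Ledoux}. For a standard Gaussian measure, or a product measure on $\{\pm1\}^n$, a set of probability at least $c_2/2$ has a Euclidean $\eta\sqrt d$-neighborhood of probability at least $1-Ce^{-c(\eta)d}$. Apply this first to the set $\{y':\Prob({\cal A}\mid y')\ge c_2/2\}$, which has probability at least $c_2/2$. Apply it next to the section of ${\cal A}$ at a nearest such $y'$.

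Outside an event of exponentially small probability, the data then lie in ${\cal G}$ and within distance $C\eta\sqrt d$ of a data set in ${\cal A}$. For small $\eta$, \eqref{eq:stab} gives $r_d\ge r_*/4$. By Lemma~\ref{lem:apriori}, $\tau_d$ then lies in a fixed compact subset of ${\cal T}$. Together with \eqref{eq:Rcompact}, this bounds the total mass of $R_d$. \epf

\subsection{Proof of Theorem~\ref{th:err}}\label{app:err}

Put $x=\sqrt d(\tau-\tau_*)$ in \eqref{eq:exp}. The region $|x|>d^{1/10}$ and the measure $R_d$ contribute less than any power of $1/d$. On the rest, expand $I$ and the $A_j$ by Taylor's formula, as in Lemma~\ref{lem:fourier}. This gives \eqref{eq:edge}, where the leading constant is fixed by the total mass and
\[
P_1(x)=x^j\partial_j\log A_0-\tfrac16x^jx^lx^{l'}\partial_{jll'}I.
\]
Expanding $f$ as well and discarding odd polynomials gives \eqref{eq:mean}. The coefficient $f_1$ is the mean of $\frac12x^ix^j\partial_{ij}f+P_1(x)\,x^i\partial_if$ under ${\cal N}(0,H^{-1})$, which equals \eqref{eq:f1}.

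For the training statistics, multiply $W$ by $\overline\varphi=n^{-1}\sum_i\varphi(v_i,u_i)$. Lemma~\ref{lem:fourier} still applies. It gives a function $p_d^\varphi$ of the form \eqref{eq:exp}, with leading coefficient $A_0\widetilde\E\varphi$.

Suppose first that $\varphi$ is continuous with $|\varphi|\le1$, or that $\varphi=\ell$. In the latter case $0\le\overline\varphi\le\ell(0)+\zeta|b|/n$ by optimality. In both cases $\overline\varphi$ converges as $\zeta\downarrow0$ when $r_d>0$, and it is bounded on the parts of the measure that were discarded above. Therefore
\[
\Big|\E\overline\varphi-\int_{\cal O}p_d^\varphi\Big|\le Ce^{-cd}.
\]
Both terms are continuous under bounded pointwise convergence of $\varphi$, the second by dominated convergence in the Fourier integral. So the bound extends to all Borel $\varphi$ with $|\varphi|\le1$. We then integrate $p_d^\varphi$ as before. Finally, $\min{\cal L}/d=\alpha\overline\ell+\lambda q_d/2$ when both labels occur, and both terms lie in $[0,\alpha\ell(0)]$. \epf

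\subsection{Proof of Proposition~\ref{prop:exist}}

Suppose that there is no solution. Lemmas~\ref{lem:apriori} and~\ref{lem:loc} give $r_d\to0$ in probability. Let $(\mu,b)$ be a point in the support of a subsequential limit law of $(\mu_d,b_d)$. Assume that $\mu\ne0$ or that $\ell$ is differentiable. We derive a contradiction.

The vector with entries $u^0_i=-\ell'(\mu a_i+by_i)$ is almost surely defined and is independent of $G$. With probability tending to one, at least $c_3n$ of its entries exceed some $c_3>0$ in absolute value. For $\mu\neq0$ this holds because $\ell$ is not constant. For $\mu=0$ it holds because $\ell'(b)=\ell'(-b)=0$ would make $0$ a minimizer.

Fix a small $\eta>0$. For every $\eta'>0$, the event $\|v-\mu a-by\|\le\eta'\sqrt n$ has probability bounded below along the subsequence. The subdifferential is continuous at points of differentiability. So, with probability bounded below, $|u_i-u_i^0|\le\eta$ for all but $\eta n$ indices. Then $u$ is within $\eta\sqrt n$ of a vector $\tilde u$ that differs from $u^0$ in at most $\eta n$ places. For $\eta<c_3/2$, we have $\|\tilde u\|\ge c\sqrt n$ with $c$ independent of $\eta$.

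The union bound that defines ${\cal G}$ also applies to the subspaces spanned by $u^0$ and $\eta n$ coordinate vectors. With probability tending to one, it gives $\|G^\top\tilde u\|\ge\frac12\sqrt d\|\tilde u\|$. Hence
\[
\lambda d\,r_d=\sqrt\Delta\,\|G^\top u\|\ge(c-C\eta)d
\]
with probability bounded below. This contradicts $r_d\to0$. We conclude that $\ell$ is not differentiable and that $\mu_d\to0$, so $q_d\to0$.

It remains to treat the hinge loss $\ell(v)=\max\{0,1-v\}$ with $\rho=1/2$. If $q_d\to0$, then $\ell(v)\ge1-v$ and Lemma~\ref{lem:apriori} give $\min{\cal L}/n\ge1-o(1)$. But at $\theta=\mu e_1$, $b=0$, the value ${\cal L}/n$ converges to a limit equal to $1-\mu+o(\mu)$ as $\mu\downarrow0$. This is less than $1$ for small $\mu>0$. So $q_d$ does not tend to zero, and a solution exists. \epf

\end{document}
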